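\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\top}}

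\begin{document}

\title{Quasi-P-Hardness of Approximating\\ Sparse and Low Rank Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One soft thresholding approximates the maximum of $\lb C,X\rb-\lambda\|X\|_1$
over the unit trace norm ball of $n\times n$ matrices within a factor $\sqrt n$.
We prove that, for every $\eps>0$, approximation within a factor $n^{1/2-\eps}$ is
hard for $\mathsf P$ under deterministic reductions of polylogarithmic space and
quasi-polynomial size. Hence, unless all of $\mathsf P$ is decidable in
polylogarithmic space, no method attains such a factor on all inputs in
polylogarithmically many parallelizable iterations, even with full singular value
decompositions. The same threshold holds for hard-margin matrix factorization.
Trace norm matrix completion is hard, in the same sense, within a factor
$2^{(\log n)^{1-\eps}}$.
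\end{abstract}

\section{Introduction}
\label{sec:intro}

A major attraction of {\em conditional gradient} methods is that their iteration
counts, for smooth objectives, do not involve the dimension. Over a trace norm
ball, a fixed accuracy costs a fixed number of dominant singular vector
computations. The known guarantees are much weaker when an elementwise $\ell_1$
penalty is added, as in the estimation of {\em sparse and low rank} matrices
\cite{richard},
\begin{equation}
\min\{f(X)+\lambda\|X\|_1 : \|X\|_{tr}\le B,\ X\in\R^{n\times n}\}\;.
\label{eq:intro}
\end{equation}
A generalized conditional gradient step for \eqref{eq:intro} must solve
\begin{equation}
\calV(C,\lambda)=\max\{\lb C,X\rb-\lambda\|X\|_1 : \|X\|_{tr}\le1\}\;,
\label{eq:oracle}
\end{equation}
for which no formula is available. Argyriou, Signoretto and Suykens \cite{hcgs}
avoid this subproblem by smoothing the penalty. Their {\em hybrid conditional
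gradient - smoothing} algorithm (HCGS) alternates soft thresholding with a
singular vector computation, and its error bound involves the Lipschitz constant
$\lambda n$ of the penalty. They remark that rescaling the objective removes the
dimension from this constant \cite[Sec.~4.4]{hcgs}, and their simulations show
running times of roughly $\calO(n^2)$. Rescaling, however, also changes the unit of
error. This raises a question which does not depend on units. {\em Can some
combination of elementwise and spectral operations attain a fixed relative accuracy
in a number of iterations that is independent of $n$, or nearly so?}

We answer it negatively, under the standard conjecture that some problem in
$\mathsf P$ cannot be decided in polylogarithmic space. In
Section~\ref{sec:threshold} we observe that one soft thresholding approximates
\eqref{eq:oracle} within a factor $\sqrt n$. Our main result is that a factor
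$n^{1/2-\eps}$ already suffices to evaluate arbitrary Boolean circuits, through a
reduction of quasi-polynomial size. So, under the conjecture, polylogarithmically
many parallelizable iterations cannot improve the worst case exponent $\frac12$.
This covers iterations which compute full singular value decompositions, or which
solve linear systems in all $n^2$ unknowns. The hard instances are constructed in
Section~\ref{sec:construction}.

In Section~\ref{sec:applications} we turn to other problems. The same threshold
holds for hard-margin matrix factorization, and the hard instances carry over to
the sparse PCA relaxation with an indefinite data matrix. We also show that
{\em trace norm matrix completion}, and the objective used in the first simulations
of \cite{hcgs}, are hard in the same sense within a factor
$2^{(\log n)^{1-\eps}}$. This exceeds every constant.

Hybrid methods have been developed considerably since \cite{hcgs}; see, for
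example, \cite{yurtsever,garber_kaplan}. The lower bounds known for them are
oracle bounds, in which the feasible set is accessed through linear minimization
\cite{lan} or weak proximal steps \cite{garber}. Dimension dependence is also known
to be necessary for black-box objectives in operator norm geometry \cite{lai}.
These bounds are unconditional, but they do not restrict a method which sees the
whole input and may compute full decompositions. In complexity theory, linear
programming is $\mathsf P$-complete \cite{dobkin}, even to approximate
\cite{serna,megiddo}. Those proofs use arbitrary constraint matrices, which
\eqref{eq:oracle} does not offer, and structure can change the answer: positive
linear and semidefinite programs are solved to fixed relative accuracy in
polylogarithmically many iterations \cite{luby,jain_yao,allen_zhu}. For matrix
completion, fast algorithms are known under random sampling and incoherence
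\cite{kelner}, and hardness is known for the nonconvex rank constrained problem
\cite{hardt}. We know of no earlier result on the parallel hardness of
approximating \eqref{eq:oracle} or the convex completion problem.

\section{Preliminaries from Matrix Analysis and Complexity}
\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ for the operator, Frobenius and
trace norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the elementwise norms.
The all-ones matrix is $J$. Logarithms are in base $2$.

\begin{lemma}
If $\|C-Y\|_\infty\le\lambda$, then
$\lb C,X\rb-\lambda\|X\|_1\le\|Y\|\,\|X\|_{tr}$ for every $X$.
\label{lem:weak}
\end{lemma}
\begin{proof}
Add $\lb C-Y,X\rb\le\lambda\|X\|_1$ and $\lb Y,X\rb\le\|Y\|\,\|X\|_{tr}$.
\end{proof}

The following form of the matrix Chernoff bound is a consequence of
\cite[Thm.~1.1]{tropp}.

\begin{theorem}
Let $A_1,\dots,A_n$ be independent random positive semidefinite $D\times D$
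matrices with $\|A_i\|\le R$. If $s\ge6\|\sum_i\E A_i\|$, then
$\|\sum_iA_i\|\ge s$ has probability at most $D\,2^{-s/R}$.
\label{thm:chernoff}
\end{theorem}

A {\em circuit} of size $T$ is a sequence of $T$ NAND gates, each fed by earlier
gates or by the constant $0$. Its {\em value} is that of the last gate. Computing
the value is $\mathsf P$-complete under logarithmic space reductions
\cite{greenlaw}. By adding unused gates we may assume that $T$ is large.

\begin{definition}
Approximating an optimal value within a factor $\gamma(n)$ is {\em quasi-P-hard}
if a deterministic algorithm with work space $\polylog T$ maps each circuit of size
$T$ to an instance, of dimension $n\le2^{\polylog T}$, and a number $\tau>0$, as
follows. For one value of the circuit the optimum is at most $\tau$, and for the
other it exceeds $\gamma(n)\tau$.
\end{definition}

Let $\mathsf{polyL}$ be the class of problems decidable in polylogarithmic space.
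It contains the class $\mathsf{NC}$ of problems with efficient parallel algorithms
\cite{borodin}. Our reductions are unconditional. To turn them into impossibility
statements we use the following.

\begin{assumption}
$\mathsf P\not\subseteq\mathsf{polyL}$.
\label{ass:main}
\end{assumption}

\noindent For comparison, the simulation of time $T$ by Williams \cite{williams}
uses space $\calO(\sqrt{T\log T})$.

\section{The Approximation Threshold}
\label{sec:threshold}

We begin with the guarantee of the simplest conceivable method.

\begin{proposition}
Let $G_{ij}=\sgn(C_{ij})(|C_{ij}|-\lambda)_+$. If $G=0$ then $\calV(C,\lambda)=0$.
Otherwise $X=G/(\sqrt n\,\|G\|_F)$ is feasible for \eqref{eq:oracle} and has
objective value at least $\calV(C,\lambda)/\sqrt n$.
\label{prop:easy}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:weak} gives $\calV(C,\lambda)\le\|G\|_F$. Moreover,
$\|G\|_{tr}\le\sqrt n\,\|G\|_F$ and $\lb C,G\rb-\lambda\|G\|_1=\|G\|_F^2$.
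\end{proof}

\begin{theorem}
Fix $\eps>0$. From a circuit of size $T$ one can compute, deterministically in space
$\polylog T$, integers $n\le2^{\calO(\log^2T)}$ and $1\le\lambda\le n^\eps$ and an
integer $n\times n$ matrix $C$ with $\|C\|_\infty\le\lambda+1$, such that
\begin{itemize}
\item if the circuit has value $1$, then some feasible matrix of rank at most
$n^\eps$ has objective value at least $n^{1-\eps}$ in \eqref{eq:oracle};
\item if the circuit has value $0$, then $\calV(C,\lambda)\le n^{1/2+\eps}$.
\end{itemize}
Consequently, for every $\eps>0$, approximating $\calV$ within a factor
$n^{1/2-\eps}$ is quasi-P-hard.
\label{thm:main}
\end{theorem}

The proof is completed in Section~\ref{sec:completion_proof}. To state the
consequence for iteration counts, we need to say what an iteration may do.

\begin{definition}
A deterministic method has {\em parallelizable iterations} if its state has
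polynomially many bits, and its initialization, update, stopping test and output
map are each computable in polylogarithmic space.
\end{definition}

Thus an iteration may be any $\mathsf{NC}$ computation. Examples are soft
thresholding, matrix products, linear system solves and, to polynomially many bits,
singular values and singular value thresholding \cite{csanky,neff}. Polynomially
many steps of the power method also count as one iteration, by repeated squaring.
Finite precision versions of HCGS, of forward-backward and Douglas-Rachford
splittings and of interior point methods are of this kind.

\begin{corollary}
Fix $\eps>0$ and a nondecreasing function $k$. Suppose that a method with
parallelizable iterations stops within $k(n)$ iterations and returns a feasible
point of \eqref{eq:oracle} of value at least $n^{-1/2+\eps}\calV(C,\lambda)$,
whenever the data are integers bounded by $n$ in absolute value. Then circuits of
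size $T$ can be evaluated in space $k(2^{\calO(\log^2T)})\polylog T$. In particular,
\begin{itemize}
\item $k(n)=\polylog n$ contradicts Assumption~\ref{ass:main};
\item $k(n)=2^{o(\sqrt{\log n})}$ implies that every problem in $\mathsf P$ is
decidable in space $N^{o(1)}$ on inputs of length $N$.
\end{itemize}
\label{cor:iterations}
\end{corollary}
\begin{proof}
We may assume $\eps<\frac12$. Apply Theorem~\ref{thm:main} with a rational parameter
below $\eps/3$, and run the method. The objective value of its output determines the
value of the circuit. No state needs to be stored, since any of its bits can be
recomputed on demand from the preceding state. This recursion has depth
$k(n)+\calO(1)$ and uses space $\polylog T$ at each level.
\end{proof}

\begin{remark}
Strong convexity does not remove the difficulty. In \eqref{eq:intro} take $B=1$
and $f(X)=\frac12\|X-C\|_F^2$. The decrease of the objective from $0$ to a feasible
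$X$ differs from $\lb C,X\rb-\lambda\|X\|_1$ by at most $\frac12$. So the optimal
decrease is also quasi-P-hard to approximate within $n^{1/2-\eps}$.
\end{remark}

\section{Construction of the Hard Instances}
\label{sec:construction}

The construction has three steps. First we encode a circuit by linear relations
which tolerate small errors. The usual encoding is unsuitable, since its errors may
double at every gate. Next we turn this tolerance into a gap between polynomials of
degree $16$ and polynomials of any prescribed degree. Finally we convert degree
into trace norm.

\subsection{From Circuits to Linear Relations}

The use of low degree extensions and curves to check a long computation comes from
interactive proofs; the closest sources are \cite{feige_kilian,gkr}. We combine it
with reversible computation \cite{bennett}, which makes our relations approximate
equalities rather than inequalities.

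\begin{lemma}
Let a circuit of size $T$ and a power of two $Q$, with $T\le Q\le2^{\polylog T}$, be
given. In space $\polylog T$ one can compute numbers
\[
m=Q^{\calO(\log T)},\qquad L=\calO(T\log T\log Q),\qquad
\delta=\calO\Bigl(\frac{\log T}{Q}\Bigr),
\]
with $3\le L\le m$ and $1/\delta\le m$, a set $\calP\subseteq\{0,\pm1\}^m$ of
vectors with exactly four nonzero entries, and $\nu^0\in\calP$, such that:
\begin{enumerate}
\item[(a)] some $\ell\in[0,\frac L2]^m$ satisfies
$\lb\ell,\nu\rb=1-L\,\one[\nu=\nu^0]$ for all $\nu\in\calP$;
\item[(b)] if the value is $0$, some probability distribution $\mu$ on $\calP$ has
mean zero and $\mu(\nu^0)=1/L$;
\item[(c)] if the value is $1$, some $\theta\in[0,\frac12]^m$ satisfies
$|\lb\theta,\nu\rb-\one[\nu=\nu^0]|\le\delta$ for all $\nu\in\calP$.
\end{enumerate}
\label{lem:base}
\end{lemma}

\begin{proof}
{\em A reversible program.} Take a memory of bits indexed by $\{0,1\}^\beta$, where
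$\beta=\lceil\log(T+1)\rceil$. It has a cell for each gate and one for the constant,
and is initially zero. A gate $g$ with inputs $a,b$ becomes the instruction which
adds to cell $g$, modulo $2$, the NAND of cells $a$ and $b$. Run all instructions in
order, and then all but the last in reverse order. After these $s=2T-1$ steps, the
cell of the last gate holds the value of the circuit and all other cells are zero.

Let $\F$ be the field with $Q$ elements. Let $P_j$ be the multilinear polynomial on
$\F^\beta$ which extends the memory after step $j$, and let $\chi_g$ be the one which
extends the indicator of cell $g$. If step $j$ uses the cells $g,a,b$, then
\[
P_j=P_{j-1}+\bigl(1+P_{j-1}(a)P_{j-1}(b)\bigr)\chi_g\;.
\]
A {\em claim} is a triple $(j,x,y)\in\{0,\dots,s\}\times\F^\beta\times\F$. It is
{\em true} if $P_j(x)=y$. The reduction never needs to know which claims are true.

{\em Links.} A link is an ordered pair of lists of claims. Fix
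$I\subseteq\F\setminus\{0,1\}$ with $|I|=Q/2$. For each step $j$, each $u\in\F^\beta$
and each univariate polynomial $\pi$ over $\F$ of degree at most $2\beta$, put
\[
\gamma(r)=a+r(b-a)+r(r-1)u\;,\qquad
\pi'=\pi+\bigl(1+\pi(0)\pi(1)\bigr)\,\chi_g\circ\gamma\;,
\]
and form the link with lists
\[
\bigl(j-1,\gamma(r),\pi(r)\bigr)_{r\in I}\qquad\text{and}\qquad
\bigl(j,\gamma(r),\pi'(r)\bigr)_{r\in I}\;.
\]
Since $\chi_g(a)=\chi_g(b)=0$, the map $\pi\mapsto\pi'$ preserves the values at $0$
and $1$, so it is an involution. It sends $P_{j-1}\circ\gamma$ to $P_j\circ\gamma$.
If $\pi=P_{j-1}\circ\gamma$ we call the link {\em honest}, and then all its claims
are true. Otherwise we also have $\pi'\ne P_j\circ\gamma$, so in each list the
fraction of true claims is at most $\delta:=4\beta/Q$.

We add a {\em closing} link, with lists $(s,x,0)_{x\in\F^\beta}$ and
$(0,x,0)_{x\in\F^\beta}$. By repeating entries equally often, we give all lists the
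length $Q^\beta=2^k$.

{\em The vectors.} Over each list of each link, build a complete binary tree of
depth $k$. Its internal nodes are new, and its leaves are identified with the listed
claims. Each claim and each internal node $v$ receives two coordinates, with unit
vectors $e_v,e_v'$, and we write $d_v=e_v+e_v'$. Let $m$ be the number of
coordinates. For a node $v$ with children $v_0,v_1$ in the second tree of a link,
put in $\calP$ the vectors
\[
e_{v_0}+e_{v_1}'-d_v\qquad\text{and}\qquad e_{v_0}'+e_{v_1}-d_v\;.
\]
For a node in the first tree, put in the negatives of these two vectors instead. For
each link, with first root $v^-$ and second root $v^+$, put in the {\em root vector}
$d_{v^+}-d_{v^-}$. Let $\nu^0$ be the root vector of the closing link, and let
$L=(2k+1)(s+1)$. Every node has a description of $\calO(\log T\log Q)$ bits, which
gives the bounds on size and space.

(a) Give level $0$ to the second root of the closing link, and level $k+j(2k+1)$ to
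the claims of time $j$. Let the level rise by one along each edge up a first tree or
down a second tree. Then the two positive entries of every $\nu\ne\nu^0$ lie one
level above its two negative entries. Those of $\nu^0$ lie at levels $0$ and $L-1$,
respectively. Take $\ell$ to be half the level.

(b) Within one link, give weight $1$ to the root vector and weight $2^{-i-1}$ to each
vector of a node of depth $i$. The total weight is $2k+1$. The weighted sum
telescopes to the average of $d_v$ over the second list minus its average over the
first list.

Let $\bar d_j$ be the average of $d_v$ over the true claims of time $j$. For $r\in I$
and uniform $u$, the point $\gamma(r)$ is uniform in $\F^\beta$. Hence averaging the
above combination over the honest links of step $j$ gives $\bar d_j-\bar d_{j-1}$. If
the value is $0$, then $P_s=P_0=0$ and the closing link gives $\bar d_0-\bar d_s$.
These $s+1$ combinations add up to zero and have total weight $L$. Divide by $L$.

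(c) On both coordinates of $v$, let $\theta$ be half the fraction of true claims
among the leaves under $v$. It is orthogonal to all tree vectors. Its product with a
root vector is the fraction of true claims in the second list minus that in the
first. For $\nu\ne\nu^0$ this is at most $\delta$ in absolute value. In the closing
link, the second list is entirely true. If the value is $1$, then $P_s$ is a nonzero
multilinear polynomial, so at most a fraction $\beta/Q$ of the first list is true.
\end{proof}

\subsection{Amplification of the Degree}

We now compose $\calP$ with itself. Composition is a standard way of raising the
degree needed to represent a function in sign \cite{sherstov_halfspaces,bun_thaler}.
Here the degree must rise for one value of the circuit and stay bounded for the
other.

Let $\calP_0=\{1\}\subseteq\R$. Viewing $\R^{m^{j+1}}$ as $m$ blocks of length $m^j$,
define
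\[
\calP_{j+1}=\bigl\{(\nu_1\xi^1,\dots,\nu_m\xi^m) : \nu\in\calP,\
\xi^1,\dots,\xi^m\in\calP_j\bigr\}\;.
\]
Each vector of $\calP_j$ has exactly $4^j$ nonzero entries.
Lemma~\ref{lem:base}(a) shows that $\calP\cap-\calP=\varnothing$, and by induction
$\calP_j\cap-\calP_j=\varnothing$.

\begin{lemma}
Fix $h\ge1$ and apply Lemma~\ref{lem:base} with $Q$ of the order of a sufficiently
large constant power of $T$. Let $M=m^h$, and let $\nu^*\in\calP_h$ be obtained by
choosing $\nu^0$ throughout the recursion.
\begin{enumerate}
\item[(a)] If the value is $0$, there is a distribution $\mu_h$ on $\calP_h$ with
$\mu_h(\nu^*)\ge L^{-4^h}$, whose marginal on any set of at most $h$ coordinates is
invariant under negation.
\item[(b)] If the value is $1$, there is a polynomial $\Psi$ of degree at most $16$
such that, on $\{0,\pm1\}^M$, we have $|\Psi|\le M^{\calO(1)}$, $\Psi\ge1$ on
$\calP_h$, and $\Psi\le-1$ outside $\calP_h$.
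\end{enumerate}
\label{lem:degree}
\end{lemma}

\begin{proof}
(a) Define $\mu_{j+1}$ by drawing $\nu\sim\mu$ and $\xi^1,\dots,\xi^m\sim\mu_j$
independently. Fewer than $4^h$ draws from $\mu$ need to equal $\nu^0$ in order to
produce $\nu^*$, which gives the bound on $\mu_h(\nu^*)$.

We prove the invariance by induction, the case $j=0$ being vacuous. Take at most
$j+1$ coordinates of $\R^{m^{j+1}}$. Suppose first that they all lie in block $a$.
The variable $\nu_a\in\{0,\pm1\}$ has mean zero, so it is symmetric, and it is
independent of $\xi^a$. Hence $\nu_a\xi^a$ is symmetric. Otherwise each block contains
at most $j$ of the coordinates. Given $\nu$, the restrictions to the blocks are then
independent and each is symmetric, so they are jointly symmetric.

(b) The vector $z=\ell+L\theta$ satisfies $\|z\|_\infty\le L$ and
$|\lb z,\nu\rb-1|\le L\delta$ on $\calP$. Let $\eta_j$ be the maximum of
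$|\lb z^{\otimes j},\xi\rb-1|$ over $\xi\in\calP_j$. Then $\eta_0=0$ and
$\eta_{j+1}\le L\delta+4L\eta_j$, so
\[
\eta_j\le\eta:=(5L)^h\delta\qquad\text{for } j\le h\;.
\]
By the choice of $Q$, the number $\eta$ is below any prescribed constant.

For $y\in\R^m$, write $|y|^2=\sum_ay_a^2$ and define
\[
\psi(y)=\bigl(|y|^2(|y|^2-4)\bigr)^2+
\Bigl(|y|^2-4\sum_{\nu\in\pm\calP}\ \prod_{a\in\supp\nu}\frac{y_a^2+\nu_ay_a}{2}\Bigr)^2,
\]
where $\pm\calP=\calP\cup-\calP$. This nonnegative polynomial has degree $16$. It
vanishes on $\{0\}\cup\pm\calP$ and is at least $1$ on the rest of $\{0,\pm1\}^m$.
Its restriction to any set of at most $4^h$ coordinates is, up to renaming, one of
finitely many polynomials. So these restrictions have a common Lipschitz constant
$c_h$, for the maximum norm, on the cube of radius $2$.

The nested blocks of $\xi\in\{0,\pm1\}^M$ form an $m$-ary tree. For a block $\alpha$
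of length $m^j$ let $\varphi_\alpha=\lb z^{\otimes j},\xi_\alpha\rb$. If $j\ge1$, let
$y_\alpha\in\R^m$ list the values of $\varphi$ at its children. These quantities are
linear in $\xi$. Put
\[
\Phi(\xi)=(|\xi|^2-4^h)^2+(\varphi_{\rm root}-1)^2+\sum_\alpha\psi(y_\alpha)\;,
\qquad \Psi=2-4\Phi\;.
\]
The degree is at most $16$, and $|\Psi|\le M^{\calO(1)}$ because
$|\varphi_\alpha|\le L^hM\le M^2$. It remains to show that $\Phi\le\frac14$ on
$\calP_h$ and $\Phi\ge\frac34$ elsewhere. By the first term, we may assume that $\xi$
has exactly $4^h$ nonzero entries.

Call a block of length $m^j$ {\em valid}, with sign $0$, $1$ or $-1$, if it is zero,
lies in $\calP_j$, or lies in $-\calP_j$. Single coordinates are always valid. For a
valid block, $\varphi_\alpha$ is within $\eta$ of the sign, and it is exactly zero if
the block is zero. Suppose that all children of $\alpha$ are valid, with signs
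$\sigma\in\{0,\pm1\}^m$. Then $|\psi(y_\alpha)-\psi(\sigma)|\le c_h\eta$, and $\alpha$
is valid if and only if $\psi(\sigma)=0$.

If $\xi\in\calP_h$, all blocks are valid and at most $h4^h$ terms of the sum are
nonzero. Thus $\Phi\le\eta^2+h4^hc_h\eta\le\frac14$. If $\xi\in-\calP_h$, the second
term is at least $1$. In every other case there is a smallest invalid block, and it
contributes at least $1-c_h\eta\ge\frac34$.
\end{proof}

\subsection{From Degree to Trace Norm}

We substitute a matrix $N_a$ for each variable. A polynomial of low degree then
becomes a matrix of low rank, whereas a function with no low order terms becomes a
matrix of small operator norm. This is the principle of the pattern matrix and block
composition methods \cite{sherstov_pattern,shi_zhu}. We need a version for sparse
inputs in which the dimension is nearly as small as possible. It is obtained by
sampling rows and columns, as in \cite{rudelson}, and removing the randomness by
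truncated inclusion-exclusion, as in \cite{even}.

Given $M$, let $q$ be the least prime with $q\ge M^2$. Put $\rho_{\pm1}=1/q$ and
$\rho_0=1-2/q$, and for $c,c'\in\{0,\pm1\}$ let $r_c(c')=\one[c'=c]/\rho_c-1$.
For matrices $N_1,\dots,N_M$ with entries in $\{0,\pm1\}$, let
$N(i,j)\in\{0,\pm1\}^M$ list their $(i,j)$ entries. For $\nu\in\{0,\pm1\}^M$ define
the matrices
\begin{align}
\Pi_\nu(i,j)&=\frac{\one[N(i,j)=\nu]}{\prod_a\rho_{\nu_a}}
=\sum_{A\subseteq\{1,\dots,M\}}\ \prod_{a\in A}r_{\nu_a}(N_a(i,j))\;,
\label{eq:expansion}\\
R_{\nu,p}(i,j)&=\sum_{|A|\ge p}\ \prod_{a\in A}r_{\nu_a}(N_a(i,j))\;.\nonumber
\end{align}
If $\nu$ has at most $t$ nonzero entries and $M\ge4$, the nonzero entries of $\Pi_\nu$
lie in $[1,2q^t]$.

\begin{lemma}
Fix integers $h\ge5$, $t\ge1$, and then any sufficiently large integer $d$. For
large $M$, put $K=q^d$ and $n=K^h$. In space $\polylog M$ one can compute
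$N_1,\dots,N_M\in\{0,\pm1\}^{n\times n}$ such that:
\begin{enumerate}
\item[(a)] $\rank N_a\le K$ for all $a$, and
$\|\sum_ac_aN_a\|\le4n\|c\|_\infty/\sqrt{qK}$ for all $c\in\R^M$;
\item[(b)] if $\nu$ has at most $t$ nonzero entries, then
$\|R_{\nu,p}\|\le nK^{1/4-p/2}$ for $1\le p\le h$, and $\lb\Pi_\nu,J\rb\ge n^2/2$.
\end{enumerate}
\label{lem:lift}
\end{lemma}

\begin{proof}
{\em The basic matrix.} The {\em normalized norm} of a square matrix is its operator
norm divided by its number of rows. Let $g:\F_q\to\{0,\pm1\}$ satisfy $g(1)=1$,
$g(-1)=-1$ and vanish elsewhere. For $x,y\in\F_q^d$ let $G(x,y)=g(x\cdot y)$. The
entry $(GG\trans)(x,x')$ equals $\pm2K/q$ if $x'=\pm x\ne0$ and is zero otherwise.
So $G$ has normalized norm $2/\sqrt{qK}$.

Each $1+r_c\circ g$ is a probability density for the uniform measure on $\F_q$. Hence
$r_c\circ g$ is a combination of the $q-1$ nontrivial additive characters $\chi$,
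with coefficients of modulus at most one. Each matrix $\chi(x\cdot y)$ is $\sqrt K$
times a unitary matrix. Therefore $r_c(G(x,y))$ has normalized norm at most
$q/\sqrt K$.

We shall choose {\em symbols} $x_{ia},y_{ja}\in\F_q^d$, for $i,j\le n$ and $a\le M$,
and set $N_a(i,j)=G(x_{ia},y_{ja})$. This gives $\rank N_a\le K$.

{\em Independent symbols.} Suppose first that the symbols are independent and
uniform. Then $R_{\nu,p}(i,j)=H(x_i,y_j)$ for a fixed matrix $H$ indexed by
$\Gamma=(\F_q^d)^M$. Normalized norms multiply under tensor products, so that of $H$
is at most
\[
\zeta:=\sum_{i\ge p}\bigl(Mq/\sqrt K\bigr)^i\le2(Mq)^hK^{-p/2}\;.
\]
Subtracting from $\Pi_\nu$ the terms with $|A|<p$ shows that the entries of $H$ are
bounded by $\Lambda:=2q^t+h(Mq)^h$.

The vectors $v_i=H(x_i,\cdot)/\sqrt{|\Gamma|}$ have norm at most $\Lambda$, and
$\|\E v_iv_i\trans\|\le\zeta^2$. By Theorem~\ref{thm:chernoff}, their Gram matrix has
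norm at most $6n\zeta^2+\Lambda^2M^2$, except with probability $K^M2^{-M^2}$. Given
the $x_i$, the columns of $R_{\nu,p}$ are independent, have squared norm at most
$n\Lambda^2$, and have this Gram matrix as their second moment. A second application
of Theorem~\ref{thm:chernoff} yields
\[
\|R_{\nu,p}\|^2\le36n^2\zeta^2+7n\Lambda^2M^2\;,
\]
with total failure probability at most $2^{-M}$. Now $\sqrt n\le nK^{-p/2}$, and
neither $(Mq)^h$ nor $\Lambda$ depends on $d$. So for large $d$ this implies
$\|R_{\nu,p}\|\le\sigma_p:=nK^{1/8-p/2}$.

For part (a), let $w$ range over representatives of the pairs $\pm w\ne0$ in
$\F_q^d$. The functions $u_w(x)=\sqrt{K/2}\,(\one[x=w]-\one[x=-w])$ have mean zero and
form an orthonormal basis of the odd functions, for the uniform measure. As $G$ is odd
in each argument, $G(x,y)=\sum_{w,w'}u_w(x)D_{ww'}u_{w'}(y)$ with $\|D\|=2/\sqrt{qK}$.
Define $U_{i,(a,w)}=u_w(x_{ia})$ and $V_{j,(a,w)}=u_w(y_{ja})$. Then
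\begin{equation}
\sum_ac_aN_a=U\,(\operatorname{diag}(c)\otimes D)\,V\trans\;.
\label{eq:factor}
\end{equation}
The matrices $U\trans U/n$ and $V\trans V/n$ have mean $I$. Each has at most $(MK)^2$
entries, of variance at most $K^2/n$.

Let $k=8h$ and consider
\[
Z=\sum_{\nu,p}\sigma_p^{-2k}\trace\bigl((R_{\nu,p}R_{\nu,p}\trans)^k\bigr)
+\|U\trans U-nI\|_F^2+\|V\trans V-nI\|_F^2\;,
\]
where the sum has $\calO(M^t)$ terms. Each term is at most $n$ outside the failure
event, and at most $M^{\calO(1)}$ on it. Since $n\ge K^5$, for large $d$ we obtain
\[
\E Z\le\calO(M^tn)+2nM^2K^4\le n^2/2\;.
\]

Any choice of symbols with $Z\le n^2$ has the required properties. Indeed, it
satisfies $\|U\|^2,\|V\|^2\le2n$, which gives (a) by \eqref{eq:factor}. It also
satisfies $\|R_{\nu,p}\|\le\sigma_pn^{1/k}=nK^{1/4-p/2}$. Finally,
$\Pi_\nu=J+R_{\nu,1}$ gives $\lb\Pi_\nu,J\rb\ge n^2(1-K^{-1/4})$.

{\em Bounded independence.} From now on constants may depend on $d$. Write each
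$R_{\nu,p}$ as $\Pi_\nu$ minus its terms with $|A|<p$, and expand $Z$. We get
$M^{\calO(1)}$ terms of the form
\[
F\cdot\prod_{a\in A'}(1-b_a)\;.
\]
Here $|F|\le M^{\calO(1)}$, the factor $F$ depends on $\calO(1)$ symbols, and $A'$ is
either empty or the complement of $\supp\nu$. The variable $b_a$ indicates that
$N_a(i,j)\ne0$ for at least one of at most $2k$ specified pairs $(i,j)$. It depends on
at most $4k$ symbols, all with second index $a$, and $\E b_a\le4k/q$.

Let $\mathrm e_i$ be the $i$-th elementary symmetric polynomial in the $b_a$. By the
Bonferroni inequalities,
\[
\Bigl|\prod_{a\in A'}(1-b_a)-\sum_{i<i_0}(-1)^i\mathrm e_i\Bigr|\le\mathrm e_{i_0}\;.
\]
Fix $i_0$, and let the symbols be $\kappa$-wise independent for a sufficiently large
constant $\kappa$. Then each $F\mathrm e_i$ with $i<i_0$ has the same mean as under
full independence. In both settings $\E\,\mathrm e_{i_0}\le(4k/M)^{i_0}$. So $\E Z$
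changes by at most $M^{\calO(1)}(4k/M)^{i_0}$, where the first factor does not depend
on $i_0$. For a large constant $i_0$ this is at most $1$, and then $\E Z\le n^2$.

To generate such symbols, evaluate a random polynomial of degree below $\kappa$ at
$2nM$ points of the field with $n^2$ elements, and project each value onto $d$
coordinates over $\F_q$. There are $n^{\calO(1)}$ such polynomials. We try all of them
and keep the first with $Z\le n^2$. Evaluating $Z$ takes a bounded number of nested
sums and products of polynomially many rational numbers, so polylogarithmic space
suffices.
\end{proof}

\subsection{Proof of the Threshold}
\label{sec:completion_proof}

The three steps combine into a statement about sign patterns. Its two cases are the
two sides of the duality between margin and discrepancy \cite{linial}.

\begin{theorem}
Fix an integer $h\ge5$. From a circuit of size $T$ one can compute, deterministically
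in space $\polylog T$, integers $K\ge T$ and $n=K^h\le2^{\calO(\log^2T)}$, and
matrices $S\in\{\pm1\}^{n\times n}$, $E\in\{0,1\}^{n\times n}$ with the following
properties. The matrix $E$ has at least $n^2/K$ ones, and $S_{ij}=1$ whenever
$E_{ij}=1$. Moreover:
\begin{enumerate}
\item[(a)] if the value is $1$, some $X$ satisfies $1\le S_{ij}X_{ij}\le K$ for all
$i,j$, $\rank X\le K^{17}$ and $\|X\|_{tr}\le K^{10}n$;
\item[(b)] if the value is $0$, some $Y$ satisfies $E_{ij}\le S_{ij}Y_{ij}\le K$ for
all $i,j$, and $\|Y\|\le K\sqrt n$.
\end{enumerate}
\label{thm:sign}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:degree}, and then Lemma~\ref{lem:lift} with $M=m^h$ and $t=4^h$.
By taking $d$ large, we make $K$ exceed every fixed power of $M$ that occurs below.
We have $\log n=\calO(\log m)=\calO(\log^2T)$. Let $S_{ij}=1$ if
$N(i,j)\in\calP_h$ and $S_{ij}=-1$ otherwise. Let $E_{ij}=\one[N(i,j)=\nu^*]$.

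For $\nu\in\pm\calP_h$, the nonzero entries of $\Pi_\nu$ have a common value
$\omega\in[1,2q^t]$. Hence $\lb E,J\rb\ge n^2/(2\omega)\ge n^2/K$.

(a) Take $X_{ij}=\Psi(N(i,j))$. Lemma~\ref{lem:degree}(b) gives the bounds on the
entries. Rank is submultiplicative under elementwise products, so
$\rank X\le((M+1)K)^{16}\le K^{17}$. Finally,
$\|X\|_{tr}\le\sqrt{\rank X}\,\|X\|_F\le K^{10}n$.

(b) Take
\[
Y=\frac1{\omega\,\mu_h(\nu^*)}\sum_{\nu\in\calP_h}\mu_h(\nu)\,(\Pi_\nu-\Pi_{-\nu})\;.
\]
If $N(i,j)=\pm\nu$ with $\nu\in\calP_h$, then $S_{ij}Y_{ij}=\mu_h(\nu)/\mu_h(\nu^*)$.
All other entries vanish. This gives the bounds on the entries. By
Lemma~\ref{lem:degree}(a), the terms of \eqref{eq:expansion} with $|A|<h$ cancel in
the sum. We may therefore replace $\Pi_{\pm\nu}$ by $R_{\pm\nu,h}$, and we obtain
$\|Y\|\le2L^{4^h}K^{1/4}\sqrt n\le K\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
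Apply Theorem~\ref{thm:sign} with $h\ge\max\{5,17/\eps\}$, and set
\begin{equation}
\lambda=K\;,\qquad C=\lambda S+E\;.
\label{eq:instance}
\end{equation}
In case (a) we have $\lb S,X\rb=\|X\|_1$, and hence
\begin{equation}
\lb C,X\rb-\lambda\|X\|_1=\lb E,X\rb\ge n^2/K\;.
\label{eq:gain}
\end{equation}
So $X/\|X\|_{tr}$ has objective value at least $n/K^{11}\ge n^{1-\eps}$ and rank at
most $n^\eps$. In case (b), the number
$S_{ij}(C_{ij}-Y_{ij})=\lambda+E_{ij}-S_{ij}Y_{ij}$ lies in $[0,\lambda]$.
Lemma~\ref{lem:weak} then gives $\calV(C,\lambda)\le K\sqrt n\le n^{1/2+\eps}$.
\end{proof}

\section{Applications}
\label{sec:applications}

In each of the following results, the proof of Corollary~\ref{cor:iterations} shows
that the two cases cannot be distinguished in polylogarithmically many parallelizable
iterations, under Assumption~\ref{ass:main}.

\subsection{Maximum Margin Factorization and Sparse PCA}

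The hard-margin form of {\em maximum margin matrix factorization} \cite{srebro}, for a
fully observed sign matrix $S$, is
\begin{equation}
\min\{\|X\|_{tr} : S_{ij}X_{ij}\ge1\ \text{for all } i,j\}\;.
\label{eq:margin}
\end{equation}
Every feasible $X$ has $\|X\|_{tr}\ge\|X\|_F\ge n$, while $\|S\|_{tr}\le n^{3/2}$. So
returning the data $S$ is a $\sqrt n$-approximation.

\begin{corollary}
For every $\eps>0$, approximating \eqref{eq:margin} within a factor $n^{1/2-\eps}$ is
quasi-P-hard.
\end{corollary}
\begin{proof}
In case (a) of Theorem~\ref{thm:sign} the minimum is at most $K^{10}n$. In case (b),
every feasible $X$ has $\lb Y,X\rb\ge n^2/K$, and so $\|X\|_{tr}\ge n^{3/2}/K^2$.
Take $h>12/\eps$.
\end{proof}

Next, consider the relaxation of {\em sparse PCA} from \cite{aspremont}, as it is
stated in \cite{hcgs} for a symmetric matrix $C'$,
\begin{equation}
\max\{\lb C',Z\rb-\lambda\|Z\|_1 : \trace Z=1,\ Z\succeq0\}\;.
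\label{eq:spca}
\end{equation}

\begin{corollary}
Fix $\eps>0$, take $C,\lambda$ from \eqref{eq:instance} with $h$ sufficiently large,
and let $C'=\left(\begin{smallmatrix}\lambda J&C\\C\trans&\lambda J\end{smallmatrix}\right)$,
which need not be positive semidefinite. The maximum in \eqref{eq:spca} is at least
$n^{1-\eps}$ if the circuit has value $1$, and at most $n^{1/2+\eps}$ if it has value $0$.
\end{corollary}
\begin{proof}
In case (b) of Theorem~\ref{thm:sign}, apply Lemma~\ref{lem:weak} with the matrix
$\left(\begin{smallmatrix}0&Y\\Y\trans&0\end{smallmatrix}\right)$. In case (a), let
$X_0$ consist of $\rank X$ rows of $X$ which span the largest volume. By Cramer's rule,
$X=AX_0$ with $\|A\|_\infty\le1$. The Gram matrix of the rows of $A$ and the columns of
$X_0$ has off-diagonal block $X$, and its entries are bounded by $K^{19}$. Add
$K^{19}J$ to both diagonal blocks. The result $Z$ is positive semidefinite, has
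nonnegative diagonal blocks, and has trace at most $4K^{19}n$. By \eqref{eq:gain},
$\lb C',Z\rb-\lambda\|Z\|_1\ge2n^2/K$. So $Z/\trace Z$ has value at least
$n/(2K^{20})$.
\end{proof}

\subsection{Matrix Completion}

All the problems above constrain or penalize the signs of entries. {\em Trace norm
matrix completion} \cite{candes} has only equality constraints,
\begin{equation}
\min\{\|X\|_{tr} : X_{ij}=D_{ij}\ \text{for all }(i,j)\in\Omega\}\;.
\label{eq:mc}
\end{equation}
Here we use Lemma~\ref{lem:lift} to embed an $\ell_1$ minimization problem in
\eqref{eq:mc}, with constant distortion.

\begin{theorem}
For every $\eps>0$, approximating \eqref{eq:mc} within a factor
$2^{(\log n)^{1-\eps}}$ is quasi-P-hard, even if all observed entries lie in
$\{0,\pm1\}$.
\label{thm:mc}
\end{theorem}

\begin{proof}
Fix an integer $c\ge\max\{2,1/\eps\}$ and apply Lemma~\ref{lem:base} with
$Q=2^{\lceil\log T\rceil^c}$. Consider the following system in the unknowns $w_\nu$,
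$\nu\in\calP$:
\[
w_{\nu^0}=1\;,\qquad\sum_{\nu\in\calP}\nu_aw_\nu=0\quad(a=1,\dots,m)\;.
\]
To make it sparse, take for each $a$ a binary tree of depth $\calO(\log m)$ with
leaves indexed by $\calP$, and a new unknown $s_v$ for each node. Replace equation $a$
by the equations $s_v-\nu_aw_\nu=0$ at the leaves, $s_v-s_{v_0}-s_{v_1}=0$ at the
internal nodes, and $-s_{\rm root}=0$. Their left hand sides add up to
$-\sum_\nu\nu_aw_\nu$.

Let $M$ be the total number of unknowns, and write the new system as
$\lb\xi^e,w\rb=\one[e=0]$ for $w\in\R^M$. It has at most $2M$ equations. The vectors
$\xi^e\in\{0,\pm1\}^M$ have distinct nonempty supports of size at most $3$.
\begin{itemize}
\item If the circuit has value $0$, then $w_\nu=L\mu(\nu)$ extends to a solution with
$\|w\|_1\le W$, for an explicit $W=\calO(L\log m)$. Indeed, each $w_\nu$ enters four
trees, along one path in each.
\item If it has value $1$, put $y_0=1$, and $y_e=\theta_a$ for the equations of tree
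$a$. The vector $\sum_ey_e\xi^e$ equals $\one[\nu=\nu^0]-\lb\theta,\nu\rb$ at the
unknown $w_\nu$, and vanishes at the others. So $\|\sum_ey_e\xi^e\|_\infty\le\delta$.
\end{itemize}

Apply Lemma~\ref{lem:lift} with $h=5$, $t=3$ and $d$ large. Let $\Omega$ consist of the
pairs with $N(i,j)=\pm\xi^e$ for some $e$, and put $D_{ij}=\pm\one[e=0]$ there, with
the same sign. Write $\Delta=n\sqrt{K/q}$.

If the value is $0$, then $X=\sum_aw_aN_a$ is feasible. Lemma~\ref{lem:lift}(a) gives
$\|N_a\|_{tr}\le K\|N_a\|\le4\Delta$, and so $\|X\|_{tr}\le4W\Delta$.

If the value is $1$, let $Y=\frac12\sum_ey_e(\Pi_{\xi^e}-\Pi_{-\xi^e})$, which is
supported on $\Omega$. In \eqref{eq:expansion} the constant terms cancel, and
$r_b(b')-r_{-b}(b')=qbb'$ for $b,b'\in\{0,\pm1\}$. Hence
\[
Y=\frac q2\sum_a\Bigl(\sum_ey_e\xi^e_a\Bigr)N_a
+\frac12\sum_ey_e\bigl(R_{\xi^e,2}-R_{-\xi^e,2}\bigr)\;.
\]
By Lemma~\ref{lem:lift}, and since $1/\delta\le M$ and $d$ is large,
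\[
\|Y\|\le2\delta n\sqrt{q/K}+2MnK^{-3/4}\le3\delta n\sqrt{q/K}\;.
\]
Every feasible $X$ satisfies
$\lb Y,X\rb=\frac12\lb\Pi_{\xi^0}+\Pi_{-\xi^0},J\rb\ge n^2/2$. Therefore
$\|X\|_{tr}\ge\Delta/(6\delta)$.

The ratio of the two bounds is $1/(24\delta W)\ge Q/(T\polylog T)\ge\sqrt Q$. Since
$\log n=\calO(\log^{c+1}T)$ and $(c+1)(1-\eps)<c$, it exceeds $2^{(\log n)^{1-\eps}}$
for large $T$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:mc} also holds for the minimum of the objective of
\cite[Sec.~6.1]{hcgs},
\[
\frac1{2|\Omega|}\sum_{(i,j)\in\Omega}(D_{ij}-X_{ij})^2
+\lambda_1\|X\|_1+\lambda_2\|X\|_{tr}\;,
\]
with $\lambda_1=n^{-6}$ and $\lambda_2=n^{-5}$.
\end{corollary}
\begin{proof}
On the instances above, the minimum $v$ of \eqref{eq:mc} lies in $[1,n^{3/2}]$. Since
$\|X\|_1\le n\|X\|_{tr}$, the new minimum is at most $2\lambda_2v$. If
$\|X\|_{tr}\le v/2$, then the residual on $\Omega$, padded with zeros, has trace norm at
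least $\frac12$. The loss is then at least $1/(8n^3)\ge\lambda_2v/2$, for $n\ge16$. So
the new minimum is at least $\lambda_2v/2$. The factor $4$ is absorbed by decreasing
$\eps$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass:main}, we have determined how well polylogarithmically many
parallelizable iterations can approximate linear optimization with an $\ell_1$ penalty
and a trace norm constraint. The best worst case exponent is $\frac12$, and one soft
thresholding attains it. So, as far as relative accuracy is concerned, the dimension
cannot be removed from the bounds of hybrid methods by a better smoothing, or by
returning to full decompositions. Under the same assumption, such methods cannot
approximate trace norm matrix completion within any constant factor.

These results have limitations. The reductions have quasi-polynomial size, so we prove
neither $\mathsf P$-completeness nor a lower bound of $n^{\Omega(1)}$ iterations. We
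prove no lower bound on sequential running time, and worst case instances do not
contradict the behavior observed on random data in \cite{hcgs}. In
\eqref{eq:instance} the entries of $C$ are close to $\lambda$ in absolute value, so
Theorem~\ref{thm:main} does not address an additive error of $\eps\|C\|$ for fixed
$\eps$. We also leave open the case of positive semidefinite data in \eqref{eq:spca},
and the best factor for \eqref{eq:mc}.

\end{document}
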